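# Delayed reward attainment through binary decisions: sharp bounds for independent Gaussian rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that must travel to one of several uncertain rewards can revise its path after every observation. Animals and deferred-decision planners use something simpler: a tree of paths with a binary decision at each branch point. We determine how much this restriction can lose. We consider $k$ independent Gaussian rewards, arbitrary deterministic dynamics that do not depend on the beliefs, nonnegative running costs, and Gaussian observation noise that may depend on the state. The optimal value is at least that of the best precomputed trajectory with at most $k-1$ take-or-leave decisions. It is at most the same quantity with the reward uncertainty inflated by a factor $\kappa$, plus $\eta$ times the largest prior standard deviation. For fixed $\eta\le 1/e$, the least $\kappa$ valid for all such problems is $\ln\ln k+O(1)$. For one uncertain and one known reward, it is $(1+o(1))\ln\ln(1/\eta)$ as $\eta\to0$. Both bounds are values of deterministic control problems, which gives a criterion for delay that applies across models. Finally, any $\kappa>1$ suffices if the agent may replan a number of times that depends only on $k$, $\kappa$ and $\eta$.

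## I. Introduction

When a reward has to be reached before it can be collected, every movement has two effects. It changes the cost of each remaining option, and it changes what will be learned about them. Wang, Vladimirsky and Bizyaeva [1] posed this as an optimal control problem with one known and one uncertain reward. Their computations show that delay pays when the rewards are close and waiting is cheap, and that better sensing near a target can justify approaching it. They suggest that delay is not tied to a particular model, and they leave several uncertain rewards and higher-dimensional states for future work. Their theorem truncates the observation horizon when the noise is constant and waiting for one observation costs more than reaching a target.

Dynamic programming does not scale to these extensions, since $k$ uncertain rewards add up to $2k$ belief coordinates. Observed and engineered behavior is much simpler. Flies, locusts and fish break a choice among several targets into successive binary decisions [2], [3]. Deferred-decision trajectory optimization computes one trunk trajectory from which branches leave for individual targets [4], and the trunk can be steered toward informative regions [5]. This raises a basic question: how well can such a tree do against the Bayes-optimal feedback policy?

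We answer it for independent Gaussian rewards and observations, deterministic belief-independent dynamics, and nonnegative running costs. A *cascade* follows a trunk fixed in advance and tests each target at most once, either leaving for it or dropping it for good. Let $V$ be the optimal value, and let $Y(\kappa)$ be the best value of a cascade when the rewards' deviations from their prior means are multiplied by $\kappa$. For $0<\eta\le1/e$ we prove
$$
Y(1)\le V\le Y(\kappa)+\eta\bar s,\qquad \kappa=\ln\ln(k/\eta)+2\ln\ln(1/\eta)+53,
$$
where $\bar s$ is at most the largest prior standard deviation. Nothing here depends on the state dimension, the geometry, the sensing profile or the number of observations. With one uncertain and one known reward, a cascade is a single fork and $\kappa=\ln\ln(1/\eta)+19$ suffices. The leading terms in $k$, and in $\eta$ for the fork, are optimal. If no route has a negative prior expected return, the bound becomes an ordinary approximation ratio.

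The closest earlier results concern adaptivity gaps. For monotone submodular stochastic probing the gap is exactly 2 [6], [7], but there each element is revealed once and remains available afterward. Guha and Munagala allow gradual learning and switching costs, and obtain constant-factor sequential policies [8], [9]. They observe one alternative at a time, and the final choice requires no travel. Doubly logarithmic gaps occur in stochastic orienteering, where they come from random job durations [10]. One-look values of information are standard heuristics in sequential sampling [11], [12], and open-loop simplifications of belief-space planning have instance-dependent certificates [13]. In our problem the price of every option changes along the path and may become infinite, while all options can be observed remotely. We handle this with a martingale inequality that has a moving cost level.

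The model and cascades are defined in §II, and the main bound is proved in §III. In §IV we show that it is sharp and that inflation can be traded for replanning. Limitations are collected in §V.

## II. Problem Formulation

### A. Dynamics and Observation Model

The state evolves according to
$$
\dot z=f(z,u),\qquad z\in\mathcal Z,\quad u\in\mathcal U,\quad z(0)=z_0,
$$
with running cost $L(z,u)\ge0$. We use only the facts that admissible trajectories can be cut and concatenated and that costs add. Thus $\mathcal Z$ may be a domain of any dimension or a network of one-way corridors. Time and consumed fuel may be among its coordinates.

There are $k\ge2$ target sets $\Gamma_i\subset\mathcal Z$. Whenever $z\in\Gamma_i$, the agent may terminate and collect $K_i$. Let $C_i(z)\in[0,\infty]$ be the infimal cost of reaching $\Gamma_i$ from $z$. We call $i$ *reachable* if this is finite, and assume that some target is reachable from $z_0$.

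**Assumption 1 (Independent Gaussian learning).** The rewards $K_i\sim\mathcal N(\mu_i,P_i)$ are independent, with $P_i\ge0$. Fix times $0=t_0<t_1<\dots<t_n$. At each $t_j$ with $j\ge1$, an agent that has not terminated observes every $K_i$ with independent noise $\mathcal N(0,\sigma_i^2(z(t_j)))$, where $\sigma_i(z)\in(0,\infty]$. The dynamics and costs do not depend on the rewards or the beliefs.

The linear integrator of [1], with either observation model, is the case $k=2$, $P_2=0$, $L=d+cu^2$. Its initial observation supplies the prior.

Along a trajectory, the variance resolved by the first $j$ observations is
$$
s_i(j)^2=P_i-\Big(P_i^{-1}+\sum_{l=1}^{j}\sigma_i^{-2}(z(t_l))\Big)^{-1},
$$
with $s_i\equiv0$ if $P_i=0$. Write the posterior mean as $\mu_i+M_i(j)$. Given the past, the increments $\Delta M_i(j)=M_i(j)-M_i(j-1)$ are independent centered Gaussians with variances $s_i(j)^2-s_i(j-1)^2$.

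Let $\bar s$ be the supremum of $s_i(j)$ over all trajectories and all $i,j$ such that $i$ and at least one other target are reachable from $z(t_j)$. Clearly $\bar s\le S:=\max_i\sqrt{P_i}$.

### B. Optimal Control Problem

A policy chooses its control and termination from the observations received so far, and it must terminate at a target. Its return is the collected reward minus the accumulated cost. Let $V$ be the supremum of the expected return.

The prior value of committing to target $i$ at time $t_j$ is
$$
v_i(j)=\mu_i-\int_0^{t_j}L\,dt-C_i(z(t_j)).
$$
By concatenation, $v_i(j)$ is nonincreasing in $j$. Immediate commitment yields $V_{\rm tail}=\max_iv_i(0)$.

If a policy receives $J$ observations and selects target $D$, its expected return is at most
$$
\mathbb E\,[\,v_D(J)+M_D(J)\,]. \tag{1}
$$
We freeze $v_i$, $s_i$ and $M_i$ after step $J$. Since the dynamics are deterministic, $v_i(j)$ and $s_i(j)$ are *predictable*: they are determined by the first $j-1$ observations.

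### C. Cascades of Binary Decisions

Let $\xi$ be a standard normal variable with density $\varphi$, and put
$$
\psi(s,a)=\mathbb E(s\xi-a)^+,\qquad \psi(s,\infty)=0 .
$$
This function is positively homogeneous, nondecreasing in $s$ and nonincreasing in $a$. Also $\psi(s,0)=s/\sqrt{2\pi}$.

A *cascade* consists of:

- a deterministic trunk trajectory on $[0,t_h]$;
- a default target $\ell$ that is reachable from its end;
- distinct other targets $i_1,\dots,i_m$, with checkpoints $0\le j_1\le\dots\le j_m\le h$.

At checkpoint $j_r$, the agent compares the posterior mean of target $i_r$ with a fixed threshold. It either leaves for $i_r$ along a cheapest path or drops that target. If it drops them all, it goes to $\ell$. A cascade with $m=1$ is a *fork*.

Suppose the payoff of target $i$ is changed to $\mu_i+\kappa(K_i-\mu_i)$, with the observations unchanged. The tests are independent, so with the best thresholds the value of the cascade is $w_1$, where
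$$
w_{m+1}=v_\ell(h),\qquad
w_r=w_{r+1}+\psi\big(\kappa s_{i_r}(j_r),\,w_{r+1}-v_{i_r}(j_r)\big). \tag{2}
$$
Let $Y(\kappa)$ be the supremum of $w_1$ over all cascades. It is finite and nondecreasing in $\kappa$, and $Y(1)\le V$. Computing it is a deterministic control problem, in which posterior means do not appear. Equivalently, $Y(\kappa)/\kappa$ is the best cascade value after all costs and prior means are divided by $\kappa$.

## III. Bounding the value of feedback

We first record what the value of the best cascade says about every trajectory. Fix $\kappa\ge1$ and set
$$
A_i(j)=Y(\kappa)-v_i(j).
$$
These quantities are nondecreasing in $j$. They lie in $[0,\infty]$, because a cascade may have no tests.

**Lemma 1.** Along every admissible trajectory, if $A_\ell(j)<\infty$, then
$$
\sum_{i\ne\ell}\ \max_{l\le j}\ \psi\big(\kappa s_i(l),A_i(l)\big)\le A_\ell(j). \tag{3}
$$
If also $i\ne\ell$ and $A_i(j)<\infty$, then
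$$
\kappa s_i(j)\le\sqrt{\pi/2}\,\big(A_i(j)+A_\ell(j)\big),\qquad
\psi\big(\kappa s_i(j),A_\ell(j)\big)\le A_i(j). \tag{4}
$$

*Proof.* Use the trajectory up to $t_j$ as a trunk with default $\ell$, and test each other target at its maximizing index in (3). Every $w_r$ satisfies $w_r\le w_1\le Y(\kappa)$. Hence the step in (2) is at least $\psi(\kappa s_{i_r}(j_r),A_{i_r}(j_r))$. The steps add up to $w_1-v_\ell(j)\le A_\ell(j)$, which proves (3).

For (4), the fork that tests $i$ at $t_j$ gives $\mathbb E\max(X-A_i,-A_\ell)\le0$, where $X=\kappa s_i\xi$. This expectation equals
$$
-\tfrac12(A_i+A_\ell)+\tfrac12\mathbb E|X-A_i+A_\ell|\ \ge\ -\tfrac12(A_i+A_\ell)+\kappa s_i/\sqrt{2\pi},
$$
which gives the first inequality. Since $A_i\ge0$, it is also at least
$$
-A_i+\mathbb E\max(X,-A_\ell)=-A_i+\psi(\kappa s_i,A_\ell),
$$
which gives the second. ∎

A feedback policy can correlate its trajectory with the noise. The next lemma bounds what this can gain when both the variance and the cost level are chosen adaptively. For $H=0$ it is a Davis-type inequality [14]. The proof borrows the potential of exponential weights with a varying learning rate [15].

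**Lemma 2.** Let $s_j,H_j$ be finite, nonnegative, nondecreasing predictable sequences, with $s_0=H_0=0$ and $s_n$ bounded. Let $X_0=0$. Suppose that, given the past, $X_j-X_{j-1}$ is centered Gaussian with variance at most $s_j^2-s_{j-1}^2$. Put $p=\max_j\psi(s_j,H_j)$. Then for every $R\ge1$,
$$
\mathbb E\big(X_n-2H_n\ln R-6s_n\big)^+\le1.2\,\mathbb Ep+e^{-(R+2)^2/2}\,\mathbb Es_n . \tag{5}
$$

*Proof.* Let $\mathsf h$ denote binary entropy, and define
$$
U(x,T)=T\ln(1+e^{x/T})=\max_{0\le\theta\le1}\big(\theta x+T\mathsf h(\theta)\big),\qquad U(x,0)=x^+ .
$$
This function dominates $x^+$ and is nondecreasing in both arguments. Jensen's inequality for the logarithm gives
$$
\mathbb E\,U\big(x+\delta\xi-\delta^2/(2T),\,T\big)\le U(x,T). \tag{6}
$$
As a maximum of linear functions, $U$ is subadditive. So for $\tau\ge0$,
$$
U(x-\lambda\tau,\,T+\tau)\le U(x,T)+\tau e^{-\lambda}. \tag{7}
$$

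For $s>0$ set $\rho(s,H)=2+\min(H/s,R)$ and $T(s,H)=s/\rho(s,H)$, with $T(0,H)=0$. Write $\rho_j,T_j$ for their values at $(s_j,H_j)$, and put $\Delta s_j=s_j-s_{j-1}$. Steps with $s_j=0$ contribute nothing and are omitted.

The function $T$ is nonincreasing in $H$ and satisfies $\partial_sT\le2/\rho$. Since $\rho$ is nonincreasing in $s$,
$$
T_j\le T_{j-1}+\tau_j,\qquad \tau_j:=2\Delta s_j/\rho_j .
$$
Let $b_j=2\sum_{l\le j}\rho_l\Delta s_l$. Half of the increment of $b$ pays for (6), because $(s_j^2-s_{j-1}^2)/(2T_j)\le\rho_j\Delta s_j$. The other half pays for (7) with $\lambda=\rho_j^2/2$, because $\lambda\tau_j=\rho_j\Delta s_j$. Therefore
$$
\mathbb E\big[U(X_j-b_j,T_j)\mid\text{past}\big]\le U(X_{j-1}-b_{j-1},T_{j-1})+G(\rho_j)\Delta s_j,
$$
where $G(\rho)=(2/\rho)e^{-\rho^2/2}$. Summing gives
$$
\mathbb E(X_n-b_n)^+\le\mathbb E\sum_jG(\rho_j)\Delta s_j. \tag{8}
$$

To bound $b_n$, note that $\int_0^H(\min(H/x,R)-1)\,dx=H\ln R$, and that this integrand is negative for $x>H$. Thus
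$$
b_n\le2\int_0^{s_n}\rho(x,H_n)\,dx\le6s_n+2H_n\ln R .
$$

To bound the sum in (8), put $y_j=H_j/s_j$, so that $G(\rho_j)\le G(2+R)+G(2+y_j)$. The first term contributes at most $e^{-(R+2)^2/2}s_n$. If $y_j\le y$, then $s_j\le p/\psi(1,y)$. Hence
$$
\sum_jG(2+y_j)\Delta s_j=\int_0^\infty-G'(2+y)\sum_{j:\,y_j\le y}\Delta s_j\,dy\le p\int_0^\infty\frac{-G'(2+y)}{\psi(1,y)}\,dy .
$$
We have $-G'(\rho)\le2.5\,e^{-\rho^2/2}$ for $\rho\ge2$. Jensen's inequality for the density $xe^{-x^2/2}$ gives
$$
\psi(1,y)=\varphi(y)\int_0^\infty xe^{-x^2/2}e^{-yx}\,dx\ge\varphi(y)\,e^{-y\sqrt{\pi/2}} .
$$
The integral multiplying $p$ is therefore at most $2.5\sqrt{2\pi}\,e^{-2}/(2-\sqrt{\pi/2})<1.2$. ∎

We will apply Lemma 2 *on a predictable set of steps*. This means keeping only the increments at those steps and holding $s_j,H_j$ constant elsewhere, starting from zero.

**Theorem 1 (Cascade bound).** Suppose Assumption 1 holds and $0<\eta\le1/e$. Then
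$$
Y(1)\le V\le Y(\kappa)+\eta\bar s \tag{9}
$$
in each of the following cases:

(a) $k=2$, $P_2=0$, and $\kappa\ge\ln\ln(1/\eta)+19$;

(b) $k\ge2$ is arbitrary, and $\kappa\ge\ln\ln(k/\eta)+2\ln\ln(1/\eta)+53$.

*Proof.* Only the upper bound needs proof. Fix a policy with finite expected return, and write $A=A_D(n)$ and $M_D=M_D(n)$. Then $\mathbb EA<\infty$, and by (1) it suffices to show
$$
\mathbb EM_D\le\mathbb EA+\eta\bar s. \tag{10}
$$
Every realized trajectory is admissible, so Lemma 1 holds pathwise.

Let $a(j)\le a'(j)$ be the two smallest of the numbers $A_i(j)$. The target attaining $a(j)$, with ties broken by index, is the *leader* at step $j$. Both sequences are predictable and nondecreasing, and $a(j)\le A_D(j)\le A$. Set $R=\sqrt{2\ln(1/\eta)}$.

*Case (a).* Define three sums of the increments $\Delta M_1(j)$:

- $X$ is their sum over the steps with $A_2\le A_1<\infty$;
- $X'$ is minus their sum over the steps with $A_1<A_2<\infty$;
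- $Q$ is their sum over all steps with $A_1<A_2$.

Then $\mathbb EQ=0$. Since $A_D$ is always finite and $M_2=0$,
$$
M_D=Q+X\mathbf 1_{\{D=1\}}+X'\mathbf 1_{\{D=2\}} .
$$

Apply Lemma 2 to $X$ with $(s_j,H_j)=(s_1(j),A_1(j)/\kappa)$, and to $X'$ with $(s_1(j),A_2(j)/\kappa)$. In both applications $s_n\le\bar s$ and $\kappa p\le a(n)\le A$. The bound on $p$ comes from (3) for $X$ and from (4) for $X'$. On the event where the sum in question appears in $M_D$, we also have $\kappa H_n\le A$ and, by (4), $\kappa s_n\le\sqrt{2\pi}A$. Hence
$$
\mathbb EM_D\le\frac{2\ln R+6\sqrt{2\pi}+2.4}{\kappa}\,\mathbb EA+2e^{-2}\eta\bar s .
$$
The numerator is less than $\ln\ln(1/\eta)+19$, which proves (10).

*Case (b).* Call step $j$ *isolated* if $a'(j)>2a(j)$. Call it *contested for $i$* if $A_i(j)<\infty$ and $i$ is not the leader of an isolated step. Let $X^i$ be the sum of $\Delta M_i(j)$ over the steps contested for $i$. Let $Q$ be the sum of the leader's increments over all isolated steps, so that $\mathbb EQ=0$.

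List the isolated steps with $a'(j)<\infty$ in order, and split the list into maximal runs with the same leader. We call these runs *episodes*. Membership in the $e$th episode is predictable. Let $\tilde X^e$ be minus the sum of the leader's increments in that episode. Any step with $a'(j)=\infty$ has leader $D$, so
$$
M_D=X^D+Q+\sum_{e:\ \text{leader}\ne D}\tilde X^e. \tag{11}
$$

First consider the contested steps. Apply Lemma 2 to each $X^i$ with $(s_j,H_j)=(s_i(j),A_i(j)/\kappa)$ and $R_1=\sqrt{2\ln(k/\eta)}$. Denote the resulting $p$ by $p_i$. At a contested step two targets are reachable, so $s_i(j)\le\bar s$.

Inequality (3) with $\ell=D$ gives $\sum_{i\ne D}\kappa p_i\le A$. At a step contested for $D$, some other target has $A_\ell(j)\le2A_D(j)$. By (4), $\kappa s_D(j)\le3\sqrt{\pi/2}\,A\le3.76A$, and therefore $\kappa p_D\le1.5A$.

Bound $X^D$ by its allowance $2H_n\ln R_1+6s_n$ plus the sum of all $k$ positive parts in (5). Since $6\cdot3.76+1.2\cdot2.5<25.6$,
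$$
\mathbb EX^D\le\frac{2\ln R_1+25.6}{\kappa}\,\mathbb EA+e^{-2}\eta\bar s. \tag{12}
$$

Now consider the episodes. Let $a_e,a_e'$ be the values of $a,a'$ at the last step of episode $e$. The next episode has a different leader, so
$$
2a_e<a_e'\le a_{e+1}.
$$
Both sequences therefore at least double from one episode to the next. It follows that
$$
\sum_ea_e\le2A,\qquad\sum_{e:\ a_e'\le A}a_e'\le2A .
$$
The second sum includes every episode whose leader is not $D$, and every episode but the last.

Apply Lemma 2 to $\tilde X^e$ with parameter $R$, taking for $s_j$ the leader's $s_i(j)$ and $H_j=a'(j)/\kappa$. By (4),
$$
\kappa p\le a_e,\qquad \kappa s_n\le1.5\sqrt{\pi/2}\,a_e'\le1.88\,a_e' .
$$
Also $s_n\le\bar s$. Summed over all episodes, the values of $s_n$ total at most $\bar s+3.76A/\kappa$.

The allowances of the episodes in (11) total at most $(4\ln R+22.56)A/\kappa$. The positive parts in (5), summed over all episodes, have expectation at most
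$$
2.4\,\mathbb EA/\kappa+e^{-(R+2)^2/2}\big(\bar s+3.76\,\mathbb EA/\kappa\big).
$$
Since $R\ge1$, this gives
$$
\mathbb E\sum_{e:\ \text{leader}\ne D}\tilde X^e\le\frac{4\ln R+25.1}{\kappa}\,\mathbb EA+e^{-2}\eta\bar s. \tag{13}
$$

Finally,
$$
2\ln R_1+4\ln R+50.7<\ln\ln(k/\eta)+2\ln\ln(1/\eta)+53\le\kappa .
$$
So (11)–(13) imply (10). ∎

Under a sign condition, the inflation and the additive error can both be absorbed into a ratio.

**Corollary 1.** Suppose Assumption 1 holds and, on every trajectory, each finite $v_i(j)$ is nonnegative. Then
$$
V\le\big(\ln(1+\ln k)+54\big)\,Y(1).
$$

*Proof.* A cascade with fixed thresholds has inflated value $\mathbb Ev+\kappa\mathbb EM$, where $v\ge0$ and $M$ are the prior value and the posterior shift of the selected branch. Thus $Y(\kappa)\le\kappa Y(1)$. A fork gives $Y(1)\ge\bar s/\sqrt{2\pi}$. Apply Theorem 1(b) with $\eta=1/e$, and use $\sqrt{2\pi}/e<1$. ∎

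The condition holds, for instance, when a hard cost budget does not exceed any prior mean. Hard budgets are the constraint used in [4].

For one uncertain and one known reward, Theorem 1 yields a criterion for delay. Let $\alpha_i=V_{\rm tail}-v_i(j)\ge0$ be the prior loss from committing to $i$ only after following a trunk until $t_j$. Define
$$
F(\kappa)=\sup_{\text{trunks},\,j}\Big\{\psi\big(\kappa s_1(j),|\alpha_1-\alpha_2|\big)-\min(\alpha_1,\alpha_2)\Big\},
$$
where trunks must end with some target reachable. Then $F(\kappa)=Y(\kappa)-V_{\rm tail}$, so
$$
F(1)\le V-V_{\rm tail}\le F\big(\ln\ln(1/\eta)+19\big)+\eta\bar s. \tag{14}
$$
The expression in braces increases when the options are closer in net value, when the trunk is cheaper, and when the trunk resolves more variance. These are the three effects computed in [1]. By (14), they determine the benefit of delay for every system satisfying Assumption 1 with $k=2$ and $P_2=0$, up to the stated inflation and error.

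As an illustration, take $\dot z=u$ on $[-\varepsilon,\varepsilon]$, with $L=d+cu^2$, constant noise, a speed limit of at least $\sqrt{d/c}$, and the uncertain reward at $+\varepsilon$. For a given endpoint the cheapest trunk has constant velocity $u$. It increases $\alpha_1$ by $t_j(\sqrt d-\sqrt c\,u)^2$ and $\alpha_2$ by $t_j(\sqrt d+\sqrt c\,u)^2$. Both bounds in (14) are then maxima over just $j$ and $u$.

## IV. Extremal Examples and Replanning

### A. Both Double Logarithms Are Necessary

Feedback can accumulate favorable observations over many scales of uncertainty, while a single test exploits only one scale. The examples below use this mechanism, which is familiar from hierarchical random energy models [16].

**Theorem 2 (Sharpness).** There are instances satisfying Assumption 1, with noise depending only on time, that have the following properties.

(a) For an absolute constant $C$ and every sufficiently large $k$, an instance with zero costs, zero prior means and $\bar s\le1$ has $V\ge\ln\ln k-C$ and $Y(\kappa)\le\kappa$ for all $\kappa\ge1$.

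(b) As $\eta\to0$, instances with $k=2$ and $P_2=0$ have $V>Y(\kappa)+\eta\bar s$ for some $\kappa=(1-o(1))\ln\ln(1/\eta)$.

*Proof.* Label the observations in decreasing order as stages $m=m_1,m_1-1,\dots,m_0$, where $m_0\ge3$. Uncertain rewards have prior variance 1. Choose the noise so that stage $m$ resolves variance
$$
\delta_m^2=m^{-4}-(m+1)^{-4}.
$$
After stage $m$ we then have $s_i\le m^{-2}$. Put
$$
g_m=\lfloor e^{2(m-2)^3}\rfloor,\qquad N_m=\prod_{l=m_0}^mg_l,\qquad N_{m_0-1}=1 .
$$
Summing cubes gives
$$
\sqrt{2\ln N_m}\le(m-1)(m-2). \tag{15}
$$
Also $\delta_m\sqrt{2\ln g_m}=4/m+O(m^{-2})$ and $\sum_m\delta_m<\infty$. So whenever $x_m\ge\sqrt{2\ln g_m}-O(1)$,
$$
\sum_{m=m_0}^{m_1}\delta_mx_m\ge4\ln(m_1/m_0)-O(1). \tag{16}
$$
This applies to the expected maximum of $g_m$ independent standard normals. It also applies to the upper $1/g_m$ quantile of $\xi$.

(a) Take $m_0=3$, and let $m_1$ be the largest integer with $N_{m_1}\le k$. Then $\ln\ln k\le4\ln m_1+O(1)$. Use $N_{m_1}$ of the targets and make the rest unreachable.

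The agent moves without stopping through a network of one-way corridors, each taking one unit of time. Its nodes at stage $m$ are the sets of $N_m$ usable targets, and $z_0$ leads to the single node at stage $m_1$. From each node, corridors lead to each of its members and, if $m>3$, to each of its subsets of size $N_{m-1}$. Targets are absorbing.

A feedback policy can run a tournament with a fixed bracket. At stage $m$, it divides the survivors into groups of $g_m$ and keeps the member of each group with the largest increment at that stage. Later increments are independent of earlier ones. So the champion's expected increment at stage $m$ is $\delta_m$ times the expected maximum of $g_m$ standard normals. By (16), $V\ge\ln\ln k-C$.

For a cascade with $\kappa=1$, run (2) backward from the default value $0$. Suppose the value is at most $y=1-1/(m-1)$ before the tests of stage $m$ are added; this holds for $m=3$. The map $w\mapsto w+\psi(s,w)$ is nondecreasing, and at most $N_m$ targets are reachable. These tests therefore raise the bound by at most
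$$
N_m\psi(m^{-2},y)\le m^{-2}N_m\varphi(m^2y)\le m^{-2}\le\frac1{m-1}-\frac1m .
$$
The second inequality uses (15) and $m^2y\ge(m-1)(m-2)$. By induction, $Y(1)\le1$; tests made before any observation add nothing. Since costs and prior means vanish, $Y(\kappa)=\kappa Y(1)\le\kappa$.

(b) Let $m_1$ be the largest integer with $e^{m_1^4/2}\le1/\eta$, and let $m_0=\lceil\ln m_1\rceil$. Define $x_m$ by $\mathbb P(\xi\ge x_m)=1/g_m$. By (16), we can choose
$$
\kappa=4\ln(m_1/m_0)-O(1)=(1-o(1))\ln\ln(1/\eta)
$$
so that $\sum_m\delta_mx_m\ge\kappa+3$.

Let $K_1\sim\mathcal N(-\kappa,1)$ and $K_2=0$. Both rewards can be collected at any time, and waiting costs 1 per unit time. Stage $m$ occurs at time $\theta_m=\kappa\psi(m^{-2},1)$. Testing target 1 at that stage has inflated value at most $\psi(\kappa m^{-2},\kappa)-\theta_m=0$. No other cascade has positive value, so $Y(\kappa)=0$.

Consider the policy that continues while each increment is at least $\delta_mx_m$. It takes $K_2$ at the first failure, and takes $K_1$ if there is none. It reaches stage $m$ with probability $N_m/N_{m_1}$. With probability $1/N_{m_1}$ it passes every stage, and its posterior mean is then at least 3. Thus
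$$
V\ge\frac1{N_{m_1}}\Big(3-\sum_mN_m\theta_m\Big).
$$
By (15), $N_m\theta_m\le\kappa N_m\varphi(m^2)\le\kappa e^{-m}$. The sum is at most $2\kappa/m_1$, which is at most 1 for small $\eta$. Since $N_{m_1}\le1/\eta$ and $\bar s\le1$, we obtain $V\ge2\eta>Y(\kappa)+\eta\bar s$. ∎

Part (a) shows that Theorem 1(b), for fixed $\eta$, and Corollary 1 are sharp up to additive constants. Part (b) shows that the additive error cannot be removed at any fixed inflation, even for two targets.

### B. Trading Inflation for Replanning

A cascade never changes its trunk. We now allow a limited number of changes. A policy *replans at most $N$ times* if it reads its accumulated data at no more than $N$ observation times. Initially, and at each reading, it fixes its control up to either its next reading or termination. Let $V_N(\kappa)$ be the best value of such policies under the inflated payoffs.

The following result replans whenever some resolved variance has grown by a fixed factor. Similar schedules appear in rarely switching bandit algorithms [17]. Here inflation lets the agent simulate an arbitrary policy ahead of time.

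**Theorem 3 (Limited replanning).** Suppose Assumption 1 holds, $\kappa>1$ and $0<\eta\le1$. Then
$$
V\le V_N(\kappa)+\eta S,\qquad N=k\left\lceil1+\frac{\ln(2\eta^{-2}\ln k)}{2\ln\kappa}\right\rceil .
$$

*Proof.* We may assume $S>0$. The posterior shifts can be realized as $M_i(j)=B_i(s_i(j)^2)$, with independent standard Brownian motions $B_i$. At a reading, the agent can fill in Brownian bridges using its own randomness. So we may suppose that it learns $B_i$ on all of $[0,s_i(j)^2]$. Randomization does not increase $V_N(\kappa)$.

Put $q_0=\eta^2S^2/(2\ln k)$. The agent draws independent Brownian paths $\tilde B_i$ on $[0,q_0]$ and extends them by
$$
\tilde B_i(q_0+\kappa^2q)=\tilde B_i(q_0)+\kappa B_i(q),\qquad q\ge0 .
$$
The $\tilde B_i$ are independent standard Brownian motions. Given any policy $\pi$, the agent executes $\pi$ using $\tilde B_i(s_i(j)^2)$ as its data.

A reading at step $l$ reveals $\tilde B_i$ up to time $q_0+\kappa^2s_i(l)^2$; initially, take $l=0$. The next reading is needed only at the first $j$ for which some $s_i(j)^2$ exceeds this bound. That step, and the control before it, are already determined at step $l$.

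The first reading triggered by target $i$ has $s_i^2>q_0$. Each later one multiplies $s_i^2$ by more than $\kappa^2$. Since $s_i\le S$, there are at most $N$ readings in total.

The trajectory, cost and choice $D$ have the same law as under $\pi$. With $s=s_D(J)$, the inflated posterior shift is
$$
\kappa B_D(s^2)=\tilde B_D(q_0+\kappa^2s^2)-\tilde B_D(q_0).
$$
The simulated policy has not used $\tilde B_D$ beyond time $s^2$. By the Markov property, the first term has the same expectation as $\tilde B_D(s^2)$, which is the posterior shift earned by $\pi$. For the second term,
$$
\mathbb E\tilde B_D(q_0)\le\mathbb E\max_i\tilde B_i(q_0)\le\sqrt{2q_0\ln k}=\eta S .
$$
Taking the supremum over $\pi$ completes the proof. ∎

Every policy satisfies $\mathbb E(K_D-\mu_D)\le S\sqrt{2\ln k}$. Choosing $\kappa=1+\eta/\sqrt{2\ln k}$ therefore gives a guarantee with no inflation:
$$
V\le V_N(1)+2\eta S .
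$$
The number of replannings still depends only on $k$ and $\eta$. No relation between waiting costs and travel costs is required.

## V. Conclusion

For independent Gaussian rewards and deterministic belief-independent dynamics, a trunk with at most $k-1$ binary decisions matches optimal feedback up to a doubly logarithmic inflation of the uncertainty and a small additive error. The leading dependence on $k$, and on the error for a single fork, is optimal. This gives a worst-case justification for the trees used in deferred-decision planning, and a deterministic criterion for when delay pays. It also shows that successive binary decisions are an adequate format in this sense, although it does not predict where animals place their branch points.

The constants 19 and 53 are not optimized, so Theorem 1 is a structural result and not a tight numerical estimate. It says little when one observation already resolves much of the prior variance. The deterministic problem defining $Y$ may be nonconvex, and we make no claim about its complexity. Belief-dependent dynamics, including the opinion model of [1], are not covered. Correlated rewards, stochastic dynamics and the best constant for a single fork remain open.
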